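# Large Bias Induced by Learning-Rate Warmup: An Exact Sparsity Law and Training in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-hidden-layer ReLU networks whose biases start at zero and whose learning rate is warmed up. Existing convergence guarantees for sparsely activated networks insert a large bias by hand. We prove that warmup creates this bias. For $n$ nearly orthogonal inputs, arbitrary bounded labels and width $m\ge n^4$, slightly perturbed gradient descent keeps the fraction of active neurons at
$$(1+o(1))\min\{1/2,\sqrt{2/(n\eta)}\}$$
on every input and at every step, where $\eta$ is the current learning rate. This law holds down to a fraction $\mathrm{polylog}(m)/n$. Along the way, the neural tangent kernel (NTK) passes through the family of bias-generalized NTKs of Yang, Jiang, Zhang, Liang and Wang, and its condition number falls from $\Omega(n)$ to $\mathrm{polylog}(m)$. We deduce that the network reaches training loss $\delta$ in $\mathrm{polylog}(m)\log(e/\delta)$ steps, warmup included. Lastly, we show that the same learning rate without warmup permanently deactivates all neurons of one output sign. The assumption on the data holds for random inputs in dimension $\mathrm{polylog}(m)$.

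## 1 Introduction

In many trained networks, an input activates only a small fraction of the ReLU neurons [LYB+23]. This sparsity can make training cheaper, because inactive neurons receive no gradient. A line of theoretical work obtains it by initializing every bias at a large value $B$ and keeping the network near its initialization [SYZ21, YJZ+24]. Yang, Jiang, Zhang, Liang and Wang [YJZ+24] identified the resulting kernel $H^\infty(B)$, the *bias-generalized NTK*. They also observed that a larger bias permits a larger learning rate, which gives the sparse network the same convergence guarantee as the dense one.

Two questions remain. First, practical networks start dense, so **where does the sparsity come from, and what sets its level?** An analysis in which few activations change cannot answer this. Second, **can sparsity reduce the number of steps**, as well as the cost of each step?

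We answer both questions in the model of [YJZ+24] by proving a converse of their observation: a larger learning rate produces a larger bias. Our contributions are as follows.

1. **Sparsity law.** Theorem 3.1 describes the whole warmup trajectory. The weights barely move, while all biases rise together to the value $B$ at which $H^\infty(B)$ is marginally stable for the current learning rate. This determines the fraction of active neurons, including its constant, while the learning rate grows by a factor of up to $n^2/\mathrm{polylog}(m)$.

2. **Convergence.** Theorem 3.2 shows that the sparse network produced by warmup has a well-conditioned kernel and fits every bounded label vector in polylogarithmically many steps. The initial kernel has condition number $\Omega(n)$, so the speedup comes from the change of kernel.

3. **Failure without warmup.** Theorem 3.4 shows that if such a learning rate is used from the start, about half of the neurons die and the loss stays bounded away from zero for labels of both signs.

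| | Initial bias | Active fraction | Learning rate | Guaranteed steps to halve the loss |
|---|---|---|---|---|
| [DZPS19] | none | $1/2$ | $\lambda_0/n^2$ | $n^2/\lambda_0^2$ |
| [YJZ+24] | $B$ | $O(e^{-B^2/2})$ | $\lambda_0e^{B^2/2}/n^2$ | $n^2/\lambda_0^2$ |
| This work | $0$ | $\mathrm{polylog}(m)/n$ | warmed up to $n/\mathrm{polylog}(m)$ | $\mathrm{polylog}(m)$ |

*Table 1: Comparison up to constants. Here $\lambda_0=O(1)$ is the normalized least eigenvalue of the limiting kernel. The first two rows allow more general data.*

**Scope.** We require pairwise inner products of size at most $1/\mathrm{polylog}(m)$. The output layer is fixed, as in [YJZ+24]. During warmup the biases receive small centered Gaussian noise. Its role is to seed instabilities, since no learning rate moves a network that sits exactly at a minimizer. The logarithmic exponents are large and not optimized, and we make no claim about test error.

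### 1.1 Related Works

**Large learning rates and sparse activation.** The closest work is by Ahn et al. [ABC+23]. They approximate a three-parameter ReLU network by a two-variable "mean model", and prove for that model that the bias moves by a constant once the learning rate crosses a threshold. The idea that oscillation drives the bias is theirs. We control the actual network, with all first-layer parameters trained, far beyond the first instability. Sparsity at large learning rates was observed experimentally in [AVPF23, MCL23]. It has also been linked to the flatness of minima [LQWP25] and to weight drift [SSV+26]. We know of no earlier proof of an exact sparsity level for a trained wide network.

**Edge of stability and warmup.** The catapult effect [LBD+20] and the edge of stability [CKL+21] describe gradient descent when the curvature reaches $2/\eta$. Experiments show that warmup lowers the curvature [GGG+22, KB24]. Our reduced dynamics is an instance of the self-stabilization mechanism of Damian, Nichani and Lee [DNL23], with warmup in the role of progressive sharpening. Here it is derived without assumptions on the trajectory. Recent large-step convergence theorems treat classification losses, for example with a minimal ReLU model [NYMS26] or with activations whose derivative never vanishes [EMTV26].

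## 2 Preliminaries

**Notations.** Let $\sigma(u)=\max\{u,0\}$ and $L=\log m$. For a standard Gaussian $g$ with density $\varphi$, put
$$Q(b)=\mathbb P[g\ge b],\qquad \psi(b)=\mathbb E\,\sigma(g-b),\qquad \kappa(b)=\varphi(b)/Q(b).$$
For $\xi\in\mathbb R^n$, let $\bar\xi$ be the mean of its entries and $\xi^\perp=\xi-\bar\xi\mathbf 1$. We use the normalized norms $|\xi|_1=\frac1n\sum_i|\xi_i|$, $|\xi|_2^2=\frac1n\sum_i\xi_i^2$ and $|\xi|_\infty=\max_i|\xi_i|$. The Euclidean and operator norms are written $\|\cdot\|$, and $\odot$ is the entrywise product. A superscript $+$ denotes the value after one step.

### 2.1 Problem Formulation

The data are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$, and labels $|y_i|\le1$. Let $\mu=\max_{i\ne j}|\langle x_i,x_j\rangle|$. The network and loss are
$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(\langle w_r,x\rangle-b_r),\qquad \mathcal L=\frac12\sum_{i=1}^n(f(x_i)-y_i)^2 .$$
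We draw $w_r\sim\mathcal N(0,I)$ and uniform signs $a_r$ independently, and set $b_r=0$. The signs stay fixed. Training follows
$$w_r^+=w_r-\eta_t\frac{\partial\mathcal L}{\partial w_r},\qquad b_r^+=b_r-\eta_t\frac{\partial\mathcal L}{\partial b_r}+\tau\zeta_r(t), \tag{1}$$
with $\sigma'(0)=1$. The $\zeta_r(t)$ are independent standard Gaussians for $t<T$, and zero afterwards.

Let $I_{ri}=\mathbb I(\langle w_r,x_i\rangle\ge b_r)$ and $K_{ij}=\langle x_i,x_j\rangle+1$. The empirical and bias-generalized NTKs are
$$H_{ij}=\frac{K_{ij}}m\sum_rI_{ri}I_{rj},\qquad H^\infty_{ij}(B)=K_{ij}\,\mathbb P_{w\sim\mathcal N(0,I)}[\langle w,x_i\rangle\ge B,\ \langle w,x_j\rangle\ge B].$$

**Definition 2.1 (Slow warmup).** A positive nondecreasing sequence $\eta_0,\dots,\eta_T$ is an *$\varepsilon$-slow warmup* if $\eta_0\le4/n$ and $\eta_{t+1}\le(1+\gamma)\max\{\eta_t,4/n\}$, where $\gamma=\varepsilon^2/L^3$.

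**Condition 1.** We have $m\ge n^4$ and $0<\varepsilon\le L^{-2}$. With $M=\max\{T,L/\varepsilon\}$ and a sufficiently large absolute constant $C_0$, there is a number $D$ such that
$$M^{C_0}\le D\le n/2,\qquad \mu\le D^{-2},\qquad \tau=D^{-1/2}.$$

The parameter $D$ will be the approximate number of inputs on which a neuron is active at the largest learning rate.

## 3 Main Theory

### 3.1 Emergence of Sparsity

Define
$$\pi(\eta)=\min\Big\{\frac12,\sqrt{\frac2{n\eta}}\Big\},\qquad B(\eta)=Q^{-1}(\pi(\eta)).$$

**Theorem 3.1 (Sparsity law).** *Assume Condition 1, and run (1) with an $\varepsilon$-slow warmup satisfying $\eta_T\le2n/D^2$. With probability $1-O(1/m)$, the following hold for all $t\le T$.*

1. *Every training input activates $(1+O(\varepsilon))\,\pi(\eta_t)\,m$ neurons.*
2. *Every neuron satisfies $|b_r(t)-B(\eta_t)|=O(\varepsilon)$ and $\|w_r(t)-w_r(0)\|\le\varepsilon$.*
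3. *For all $i,j$, $H_{ij}(t)=(1+O(\varepsilon))H^\infty_{ij}(B(\eta_t))$. Moreover, $\lambda_{\max}(H(t))=(1+O(\varepsilon))\min\{n/4,\,2/\eta_t\}$.*

Thus the network at learning rate $\eta$ is, neuron by neuron, close to the large-bias initialization with bias $B(\eta)$. The biases travel as far as about $\sqrt{2\log(n/D)}$. The accumulated noise on each of them is smaller than $\varepsilon$, so the motion is due to the gradient.

#### 3.1.1 Key Ideas in the Proof of Theorem 3.1

At active fraction $p$, the top eigenvalue of the kernel is about $np^2$, and its eigenvector is nearly constant. Once $\eta np^2>2$, the mean residual oscillates and grows. In each step, the more active of the two sign classes has its biases raised, and the other class has them lowered. Gradients are proportional to activity, so the rise exceeds the fall.

To make this precise, let $v_i=(f(x_i)-y_i)/\sqrt m$ and $h_t=\eta_tn\bar v(t)$. We define two reference biases, driven by the true mean residual:
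$$\beta_\pm(0)=0,\qquad \beta_\pm(t+1)=\beta_\pm(t)\pm h_tQ(\beta_\pm(t)). \tag{2}$$
Put
$$B_t=\frac{\beta_++\beta_-}2,\quad q_t=\frac{\beta_--\beta_+}2,\quad p_t=Q(B_t),\quad s_t=\eta_tnp_t^2,\quad A_t=\kappa(B_t)|q_t| .$$
Lemma A.3 shows that every $b_r$ follows $\beta_{a_r}$, and that to leading order
$$A^+=|1-s|A,\qquad \log p^+=\log p-sA^2 .$$
This feedback holds $s$ near $2$, which is the sparsity law.

The approximation says nothing when $A$ is below its error term, so the network could conceivably linger at an unstable point. Lemma A.4 excludes this by coupling two runs, in the manner of Jin et al. [JGN+17]. Their argument needs a smooth loss. We instead use the noise to bound the number of activations on which the two runs disagree. The full proof is in Appendix A.

### 3.2 Convergence

#### 3.2.1 Results

**Theorem 3.2 (Convergence).** *In the setting of Theorem 3.1, suppose that $\eta_T=2n/D^2$. From time $T$ on, run plain gradient descent at half this learning rate. With probability $1-O(1/m)$, every training input activates $(1+O(\varepsilon))mD/n$ neurons at all times $t\ge T$, and for all $t\ge T+5L$,*
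$$\frac{0.8D}n\,I\preceq H(t)\preceq\frac{1.2D^2}n\,I,\qquad \mathcal L(t)\le m\Big(1-\frac1{2D}\Big)^{t-T-5L}.$$

**Corollary 3.3.** *There is an absolute constant $C$ with the following property. Suppose that $m\ge n^4$, $n\ge L^C$ and $\mu\le L^{-C}$. Then a schedule and noise level depending only on $n$ and $m$ give, with probability $1-O(1/m)$, loss at most $\delta$ after $L^C\log(e/\delta)$ steps, for every $\delta\in(0,1)$. After warmup, each training input activates at most $L^Cm/n$ neurons.*

*Proof.* Take $\varepsilon=L^{-2}$, $T=\lceil L^8\rceil$, $D=T^{C_0}$ and $\eta_t=\min\{(4/n)(1+L^{-7})^t,\,2n/D^2\}$ in Theorem 3.2. ∎

Independent uniform points on the sphere have $\mu=O(\sqrt{L/d})$ with probability $1-1/m$. The corollary therefore applies once $d\ge\mathrm{polylog}(m)$, and $n$ may be far larger than $d$. At initialization, $\lambda_{\max}(H)\approx n/4$ and $\lambda_{\min}(H)\le H_{11}\approx1$. Warmup thus reduces the condition number from $\Omega(n)$ to at most $1.5D$.

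#### 3.2.2 Key Ideas in the Proof of Theorem 3.2

Each neuron is now active on about $D$ inputs, and the Gram matrix of so few inputs is close to the identity. This gives the least eigenvalue directly. The usual lazy-training argument is still unavailable, because our bound on the residual left by warmup is proportional to $\sqrt m$, so extra width does not make the remaining motion small. We use cancellation in the bias gradients, which holds for all but $O(n)$ neurons at each step. We also show that a neuron rarely flips on two given inputs in the same step. See Appendix B.

### 3.3 Training without Warmup

**Theorem 3.4 (Collapse).** *Assume Condition 1. Run (1), with or without the noise, at a constant learning rate $\eta\in[L^6/n,\,2n/D^2]$. With probability $1-O(1/L)$, there is a sign $\varsigma$ such that all neurons with $a_r=\varsigma$ are inactive on all training inputs at all times $t\ge L$. At these times, $\mathcal L(t)\ge\frac12\sum_{i:\varsigma y_i>0}y_i^2$.*

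The proof is in Appendix C.

**Remark 3.5.** Smaller constant learning rates have slow linearized dynamics. Every parameter value satisfies $\operatorname{Tr}H\le2n$, so at least half of the eigenvalues of $I-\eta H$ are at least $1-4\eta$. For $\eta\le L^6/n$, these modes need $\Omega(n/L^6)$ steps to halve. This is a statement about the linearization, and we do not claim a lower bound for every trajectory in that range.

## Appendix A. Emergence of Sparsity

**Notation simplification.** The constants $c,C$ and those in $O(\cdot)$ are absolute. The notation $\widetilde O(\cdot)$ hides a factor $M^C$, with $C$ independent of $C_0$ and of time. We take $C_0$ so large that $L$ exceeds any required constant and each occurrence of $\widetilde O(\tau^a)$ is at most $\tau^{a-0.01}$. A term $o(1)$ tends to zero as $C_0\to\infty$.

Write $g_{ri}=\langle w_r(0),x_i\rangle$, $\chi_{ri}=\langle w_r-w_r(0),x_i\rangle$ and $z_{ri}=g_{ri}+\chi_{ri}-b_r$. Then
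$$v_i=\frac1m\sum_ra_r\sigma(z_{ri})-\frac{y_i}{\sqrt m},$$
and (1) becomes
$$w_r^+=w_r-\eta a_r\sum_jv_jI_{rj}x_j,\qquad b_r^+=b_r+\eta a_r\langle v,I_r\rangle+\tau\zeta_r,$$
$$z_r^+=z_r-\eta a_rK(v\odot I_r)-\tau\zeta_r\mathbf 1. \tag{3}$$
The *slope* of $\sigma$ between two numbers is its difference quotient, or $\sigma'$ if the numbers coincide. If $\vartheta_{ri}$ is the slope between $z_{ri}$ and $z_{ri}^+$, a noiseless step satisfies
$$v^+=v-\eta\bar Hv,\qquad \bar H_{ij}=\frac{K_{ij}}m\sum_r\vartheta_{ri}I_{rj}. \tag{4}$$

We use the following standard facts on $[-2,\infty)$:
$$\psi'=-Q,\quad(\log Q)'=-\kappa,\quad\kappa(b)\asymp1+\sigma(b),\quad0<\kappa'<1,\quad|Q''|\le C\kappa^2Q,\quad|Q'''|\le C\kappa^3Q .$$
Call $b$ *admissible* if $b\ge-1$ and $nQ(b)\ge D/4$. In that case $b\le\sqrt{L/2}$ and $m^{-1/2}\le16\tau^4Q(b)^2$. Also $Q(b+u)=(1+O(\kappa(b)|u|))Q(b)$ for $|u|\le2/L$.

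### A.1 Networks near a large-bias initialization

Let $\nu_k$ denote the standard Gaussian measure on $\mathbb R^k$. The next lemma is proved in Appendix D.

**Lemma A.1 (Initialization).** *With probability $1-O(1/m)$, the following hold.*

*(a) All $|g_{ri}|\le3\sqrt L$. For every $i$, sign $\varsigma$ and interval $J$, the fraction of neurons with $a_r=\varsigma$ and $g_{ri}\in J$ is $\nu_1(J)/2+O(\sqrt{L/m})$.*

*(b) For all $i\ne j$ and every intersection $P$ of at most four half-planes, the fraction of neurons with $(g_{ri},g_{rj})\in P$ is $(1+O(\mu L))\nu_2(P)+O(\sqrt{L/m})$.*

*(c) For every $r$, admissible $b$ and $\chi\in\mathbb R^n$ with $|\chi|_\infty\le1/L$,*
$$\#\{j:g_{rj}+\chi_j\ge b\}=\big(1+O(L\tau+L|\chi|_\infty)\big)\,nQ(b).$$

*(d) For every $\xi\in\mathbb R^n$ and $R\in[0,1/L]^n$, all but at most $4n$ neurons satisfy*
$$\Big|\sum_j\xi_j\mathbb I(g_{rj}+\chi_j\ge b)-nQ(b)\bar\xi\Big|\le CL\big(nQ(b)(\tau+|R|_2)|\xi|_2+|\xi|_\infty\big)$$
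*for all admissible $b$ and all $\chi$ with $|\chi_j|\le R_j$.*

We assume this event from now on. Part (d) holds simultaneously for all $\xi$ and $R$, so it applies to vectors that depend on the trajectory. Integrating (a) over half-lines gives, for $b\ge-1$,
$$\frac1m\sum_{r:a_r=\varsigma}\sigma(g_{ri}-b)=\frac{\psi(b)}2+O(L/\sqrt m). \tag{5}$$

Let $\mathcal B(B,\omega)$ be the set of networks with $|z_{ri}-(g_{ri}-B)|\le\omega$ for all $r,i$. An array $\vartheta\in[0,1]^{m\times n}$ is a *$(B,\omega)$-pattern* if $\vartheta_{ri}=\mathbb I(g_{ri}\ge B)$ whenever $|g_{ri}-B|>\omega$. The activations of a network in $\mathcal B(B,\omega)$ form such a pattern, as do the slopes between two such networks.

**Lemma A.2 (Kernel near a large bias).** *Let $B$ be admissible, $p=Q(B)$ and $\tau\le\omega\le1/L$. Let $\vartheta,\vartheta'$ be $(B,\omega)$-patterns. Up to factors $1+O(\kappa(B)\omega)$, the averages over $r$ of $\vartheta_{ri}$ and $\vartheta_{ri}\vartheta'_{ri}$ equal $p$, and the average of $\vartheta_{ri}\vartheta'_{rj}$ equals $p^2$ for $i\ne j$. Hence $\widetilde H_{ij}=\frac{K_{ij}}m\sum_r\vartheta_{ri}\vartheta'_{rj}$ satisfies*
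$$|\widetilde H\xi-np^2\bar\xi\mathbf 1|_a\le\widetilde O(\omega)\,np^2|\xi|_a\qquad(a=1,\infty). \tag{6}$$
*Moreover, $|v|_\infty=O(\omega p)$ on $\mathcal B(B,\omega)$.*

*Proof.* A pattern lies between $\mathbb I(g_{ri}>B+\omega)$ and $\mathbb I(g_{ri}\ge B-\omega)$. Apply Lemma A.1(a,b), whose errors have relative size $\widetilde O(\tau^4)$. For (6), note that $K_{ij}=1+O(\mu)$ off the diagonal, while the diagonal entries of $\widetilde H$ are $O(p)=O(\tau^2np^2)$. The last claim follows from (5) and $|\sigma(z_{ri})-\sigma(g_{ri}-B)|\le\omega\,\mathbb I(g_{ri}\ge B-\omega)$. ∎

### A.2 Total movement of weights and biases

Call a time $t$ *regular* if $B_t\ge-\varepsilon$, $np_t\ge D/2$, $s_t\le3$ and $A_t\le3\varepsilon$.

**Lemma A.3 (Reduction to two variables).** *Allow arbitrary positive learning rates and any perturbations with $|\zeta_r|\le3\sqrt L$. Suppose that $t\le2M$ and that the times $0,\dots,t$ are regular. Then, up to time $t+1$,*
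$$|b_r-\beta_{a_r}|=\widetilde O(\tau),\qquad|\chi_{ri}|=\widetilde O(\tau^2),\qquad\|w_r-w_r(0)\|=\widetilde O(\tau).$$
*Each step taken from a time in $0,\dots,t$ satisfies*
$$A^+=|1-s|A+O(sA^3)+\widetilde O(\tau),\qquad \log\frac{p^+}p=-sA^2(1+O(A^2))+\widetilde O(\tau). \tag{7}$$

*Proof.* Put $e_r=b_r-\beta_{a_r}$. By induction, we may assume the weaker bounds $|e_r|\le\tau^{3/4}$ and $|\chi_{ri}|\le\tau$ up to time $t$. We derive the stated bounds from these alone, so the constants do not grow with $t$. At these times, $|q|=O(\varepsilon)$, all $b_r$ are admissible, and every neuron is active on at most $2np$ inputs by Lemma A.1(c).

*Residual.* Let $\Psi=\frac12(\psi(B-q)-\psi(B+q))=pq(1+O(A^2))$. By (5),
$$|v_i-\Psi|\le\frac1m\sum_r\mathbb I(g_{ri}\ge B-1/L)(|e_r|+\tau)+O(L/\sqrt m). \tag{8}$$
The right side is $O(\tau^{3/4}p)$. Hence $|v|_\infty=O(\varepsilon p)$, $|v^\perp|_\infty=O(\tau^{3/4}p)$ and
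$$hp=sq(1+O(A^2))+O(\tau^{3/4}). \tag{9}$$
Taylor expansion of (2) around $B$ gives
$$q^+=q-hp(1+O(A^2)),\qquad B^+=B+hp\,\kappa(B)q\,(1+O(A^2)). \tag{10}$$

*Weights.* Since $\eta|v|_\infty=O(\varepsilon/(np))$,
$$|\chi_{ri}^+-\chi_{ri}|\le\eta|v|_\infty(1+2\mu np)\le\tau^2,\qquad\|w_r^+-w_r\|\le\eta|v|_\infty\sqrt{2np+4\mu n^2p^2}\le\tau .$$
Summing over time proves both claims about the weights.

*Biases.* Split $v=\bar v\mathbf 1+v^\perp$ in the bias update. Apply Lemma A.1(c) to the first part, and expand $Q(b_r)$ around $\beta_{a_r}$. This yields
$$e_r^+=\big(1-a_rh\varphi(\beta_{a_r})\big)e_r+a_r\eta\langle v^\perp,I_r\rangle+\widetilde O(\tau). \tag{11}$$
The multipliers in (11) are positive by (9). We claim that their product over any time interval is $O(1)$.

By (9) and (10), $B^+-B\ge csq^2-C\tau^{3/4}$. So $B$ never falls more than $\varepsilon$ below an earlier value, and the sum of $sq^2$ over the times with $B\le1$ is $O(1)$. Fix $\beta=\beta_{a_r}$. Its increment satisfies $(\beta^+-\beta)^2\le C(sq^2+\tau^{3/2})$. As $Q$ is convex on $[0,\infty)$, Taylor's theorem gives
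$$1-a_rh\varphi(\beta)\le\frac{Q(\beta^+)}{Q(\beta)}\Big(1+C(\beta^+-\beta)^2\,\mathbb I(B\le1)\Big).$$
The second factors have a bounded product. The first factors telescope to $O(1)$, because $\beta$ never falls more than $O(\varepsilon)$ below an earlier value. This proves the claim.

Now apply Lemma A.1(d) with $\xi=v^\perp$ and $R=\tau\mathbf 1$. At each time, all but $4n$ neurons satisfy
$$\eta|\langle v^\perp,I_r\rangle|\le CL\tau|v^\perp|_\infty/p\le\tau .$$
By (11), all but $O(nM)$ neurons have $e_r=\widetilde O(\tau)$ throughout. The remaining neurons contribute $O(nM/m)\le\tau p$ to (8). The right side of (8) is therefore $\widetilde O(\tau)p$.

It follows that *every* neuron satisfies $\eta|\langle v^\perp,I_r\rangle|\le2\eta np|v^\perp|_\infty=\widetilde O(\tau)$. A second use of (11) gives $e_r=\widetilde O(\tau)$ for all $r$, up to time $t+1$.

*Reduced dynamics.* The last error in (9) has now improved to $\widetilde O(\tau)$. Substitute (9) into (10), and use $(\log Q)'=-\kappa$ and $\kappa(B^+)/\kappa(B)=1+O(sA^2)+\widetilde O(\tau)$. This gives (7). ∎

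### A.3 Leaving an unstable point

**Lemma A.4 (No stalling).** *Let $\omega=\tau^{3/4}$, $N=\lceil10L/\varepsilon\rceil$ and $t_1+N\le T$. Condition on the run up to time $t_1$. Let $B$ be admissible and $p=Q(B)$, and suppose that $\eta_tnp^2\in[2+\varepsilon/2,4]$ for $t_1\le t\le t_1+N$. Then the network lies in $\mathcal B(B,\omega)$ at all times $t_1+1,\dots,t_1+N$ with probability at most $3/4$.*

*Proof.* Define a second run, marked by primes. In the step from time $t_1$, subtract an extra $a_r\alpha$ from each bias, where $\alpha=\tau/(10\sqrt m)$. Otherwise use the same noise. This shifts one standard Gaussian vector by a vector of length $0.1$, so the laws of the two runs are within $0.05$ in total variation. We show that both stay in $\mathcal B(B,\omega)$ with probability at most $0.1$. The probability in the lemma is then at most $(1+0.1+0.05)/2<3/4$.

Put $\Delta_r=z_r'-z_r$ and $I^0_{ri}=\mathbb I(g_{ri}\ge B)$, and define
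$$\ell=\frac1m\sum_r|\Delta_r|_\infty,\qquad U=\frac{v'-v}p,\qquad Y_i=\frac1{mp}\sum_ra_rI^0_{ri}\Delta_{ri}.$$
Call $(r,i)$ a *boundary pair* if $|g_{ri}-B|\le\omega$. By Lemma A.1(c), each neuron lies in $\widetilde O(\omega np)$ boundary pairs, and $|Y|_1\le2\ell$.

Let $\phi$ be the number of boundary pairs with $I_{ri}\ne I'_{ri}$, divided by $mnp$. The difference $\Delta(t)$ is determined before the most recent noise is drawn. Over that noise, a given pair disagrees with probability at most $|\Delta_r(t)|_\infty/\tau$. Markov's inequality and a union bound show that, with probability at least $0.9$,
$$\phi(t)\le\widetilde O(\omega/\tau)\,\ell(t)\qquad(t_1<t\le t_1+N).$$
Suppose that this holds and that both runs stay in $\mathcal B(B,\omega)$. We derive a contradiction.

Off the boundary pairs, both activations and the slope between the runs equal $I^0$. Hence $|U-Y|_1=\widetilde O(\omega)\ell$. By (3),
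$$\Delta_r^+=\Delta_r-a_rK(\eta p\,U\odot I_r'+k_r),\qquad k_r=\eta\,v\odot(I_r'-I_r).$$
Since $|v|_\infty=O(\omega p)$, we have $\frac1m\sum_{r,j}|k_{rj}|=O(\omega\phi)=\widetilde O(\tau^{1/2})\ell$. Use $|K_{ij}|\le2$, and apply Lemma A.2 to the patterns $I^0$ and $I'$. With $s=\eta_tnp^2$, we obtain
$$|Y^+-Y+s\bar Y\mathbf 1|_1\le\tau^{0.4}\ell,\qquad\ell^+\le(1+\tau^{0.4})\ell+16|Y|_1 . \tag{12}$$

At time $t_1+1$, $\ell=\alpha$ and $Y_i=(1+o(1))\alpha$. So the inequalities
$$|Y^\perp|_1\le|\bar Y|,\qquad\ell\le256|\bar Y|/\varepsilon$$
hold at that time. Whenever they hold, (12) gives
$$|\bar Y^+|\ge(1+\tfrac\varepsilon4)|\bar Y|,\qquad|(Y^+)^\perp|_1\le(1+\tfrac\varepsilon4)|\bar Y|,\qquad\ell^+\le(1+\tfrac\varepsilon4)\,256|\bar Y|/\varepsilon .$$
They therefore persist, and $|\bar Y(t_1+N)|\ge\frac\alpha2(1+\varepsilon/4)^{N-1}>1$. This contradicts $|\bar Y|\le2\ell\le4\omega$. ∎

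### A.4 Putting it all together

*Proof of Theorem 3.1.* Let $N'=\lceil20L\rceil N=O(L^2/\varepsilon)$. Say that the run *stalls* at $t_1\le T-N'$ if $B_{t_1}$ is admissible and, throughout $[t_1,t_1+N']$, we have $\eta_tnp_{t_1}^2\in[2+\varepsilon/2,4]$ and the network lies in $\mathcal B(B_{t_1},\tau^{3/4})$. Applying Lemma A.4 to consecutive windows, the probability of any stall is at most $T(3/4)^{20L}\le1/m$. Assume that there is no stall and that all $|\zeta_r(t)|\le3\sqrt L$. This has probability $1-O(1/m)$.

Let $t_0$ be the first time with $s_t\ge2-\varepsilon$, or $\infty$ if there is none. We prove by induction that each $t\le T$ is regular and that, for an absolute constant $C_1$,
$$s_t\le2+2\varepsilon,\qquad s_t\ge2-C_1\varepsilon\ \text{ if }t\ge t_0 . \tag{13}$$
This holds at $t=0$. Suppose that it holds before time $t$. Then (7) applies to all earlier steps, with its $\widetilde O(\tau)$ terms bounded by $\rho=\tau^{0.9}$. In particular $p^+\le e^\rho p$. So $B_t\ge-\varepsilon$, and Definition 2.1 gives
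$$s^+\le\max\{s+4\gamma,\ 1.1\}. \tag{14}$$

*Before the first instability.* If $s\le2-\varepsilon$, then $|1-s|+O(sA^2)\le1$. Up to time $\min\{t,t_0\}$, we therefore have $A\le M\rho$ and $|\log(2p)|\le2M\rho$. If $t_0\le t$, this also gives $n\eta_{t_0}\ge8-O(\varepsilon)$.

*Upper bound on $s_t$.* Suppose that $s_t>2+2\varepsilon$. By (14), $s\ge2+\varepsilon$ at the preceding $\lfloor L^3/(4\varepsilon)\rfloor$ times. Let $t_1$ be the first of them.

If $A<\tau^{0.8}$ throughout $[t_1,t_1+N']$, then $B$ moves by $O(M\rho)$ there, and Lemma A.3 shows that the run stalls. Hence $A\ge\tau^{0.8}$ at some time in this window. From then on, (7) gives $A^+\ge(1+\varepsilon/2)A$. So $A$ exceeds $3\varepsilon$ within $O(L/\varepsilon)$ further steps. This happens before time $t$, contradicting regularity.

*Upper bound on $A_t$.* Suppose that $A_t>\varepsilon$, and let $t_1$ be the last earlier time with $A\le\varepsilon$. Then $t_1\ge t_0$ and $A_{t_1+1}\le1.01\varepsilon$. Strictly between $t_1$ and $t$, we have $s=2+O(\varepsilon)$ and $A>\varepsilon$, so
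$$s^+\le s(1+\gamma)\exp\big(-2sA^2(1-o(1))+2\rho\big)\le s-7\varepsilon^2 .$$
At time $t_1+1+j<t$, it follows that $\log(A^+/A)\le s-2+O(\varepsilon^2)\le3\varepsilon-7\varepsilon^2j$. The positive terms of this sequence sum to at most $9/14+3\varepsilon$. Hence $A_t\le1.01e^{0.7}\varepsilon\le3\varepsilon$.

*Lower bound on $s_t$.* Let $t\ge t_0$, and let $t_1\le t$ be the last time with $s\ge2-\varepsilon$. Strictly between $t_1$ and $t$, we have $1\le s<2-\varepsilon$, so $A^+\le(1-\varepsilon/2)A+\rho$. Thus $\sum_{t_1\le k<t}A_k^2=O(\varepsilon)$. Since the learning rate does not decrease, (7) gives $s_t\ge(2-\varepsilon)e^{-O(\varepsilon)}$. The constant here does not depend on $C_1$, so (13) holds for a suitable $C_1$.

These estimates give $p_t=(1+O(\varepsilon))\pi(\eta_t)$ both before and after $t_0$. Since $\pi(\eta_t)\ge D/n$, we get $np_t\ge D/2$. This completes the induction.

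By Lemma A.3, the network at time $t$ lies in $\mathcal B(B_t,\omega)$ with $\omega=|q_t|+\widetilde O(\tau)$, and $\kappa(B_t)\omega=O(\varepsilon)$. Lemma A.2 gives Claim 1. Claim 2 follows from Lemma A.3 and $B_t=B(\eta_t)+O(\varepsilon)$.

Up to factors $1+O(\varepsilon)$, both $H(t)$ and $H^\infty(B(\eta_t))$ have diagonal entries $2\pi(\eta_t)$ and off-diagonal entries $\pi(\eta_t)^2$. For $H(t)$ this is Lemma A.2, and for $H^\infty$ it is the density comparison in Appendix D. The top eigenvalue of a nonnegative matrix lies between its smallest and largest row sums, which proves Claim 3. ∎

## Appendix B. Convergence

We work on the event used for Theorem 3.1. From time $T$ on, $\eta=n/D^2$ and there is no noise.

### B.1 Upper bound on the error after warmup

**Lemma B.1.** *There are a time $T_2\le T+5L$ and a number $B$, with $p=Q(B)=(1+O(\varepsilon))D/n$, such that at time $T_2$,*
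$$|b_r-B|=\widetilde O(\tau),\quad|\chi_{ri}|=\widetilde O(\tau^2),\quad|v|_\infty=\widetilde O(\tau)p,\quad|v|_2=\widetilde O(\tau^2)p .$$
*Between $T$ and $T_2$, every training input activates $(1+O(\varepsilon))mp$ neurons.*

*Proof.* Let $T_1=T+\lceil2L\rceil$ and $T_2=T_1+\lceil2L\rceil$. Halving the learning rate makes $s=1+O(\varepsilon)$. By (7) and induction, all times up to $T_2$ are regular, $A^+\le A/2+\widetilde O(\tau)$, and $\log p_t$ changes by $O(\varepsilon^2)$ in total. This gives the activation count.

Set $B=B_{T_1}$. On $[T_1,T_2]$ we have $A=\widetilde O(\tau)$, so the first three bounds hold there by Lemmas A.2 and A.3. With $I^0_{ri}=\mathbb I(g_{ri}\ge B)$, equation (5) then gives
$$v_i=\frac1m\sum_ra_r(B-b_r)I^0_{ri}+\widetilde O(\tau^2)p .$$
Indeed, the weights contribute $\widetilde O(\tau^2)$ on an $O(p)$ fraction of neurons. Changed activations contribute $\widetilde O(\tau)$ on an $\widetilde O(\tau)p$ fraction.

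For a Euclidean unit vector $\xi\perp\mathbf 1$, Lemma A.1(a,b) gives
$$\frac1m\sum_r\langle\xi,I^0_r\rangle^2\le2p+p^2\sum_{i\ne j}\xi_i\xi_j+\widetilde O(\tau^4)np^2\le3p .$$
By Cauchy–Schwarz, $|v^\perp|_2\le\widetilde O(\tau)\sqrt{p/n}+\widetilde O(\tau^2)p=\widetilde O(\tau^2)p$. Finally, (4) and (6) give $|\bar v^+|\le|\bar v|/2+\widetilde O(\tau^2)p$ for the steps between $T_1$ and $T_2$. So $|\bar v(T_2)|=\widetilde O(\tau^2)p$. ∎

### B.2 Bounding the decrease of the error

*Proof of Theorem 3.2.* Restart the clock at $T_2$, but keep measuring $\chi$ from the original initialization. Put $V=v/p$. Each of $np/D$, $\eta np^2$ and $\eta p/\tau^2$ lies in $[0.99,1.01]$. Choose $M_1=\widetilde O(1)$, at least $1$, with $|\chi_{rj}(0)|\le M_1\tau^2$. Define
$$R_j(t)=2M_1\tau^2+2\tau^2\sum_{k<t}|V_j(k)| .$$
Let $V^\flat$ be $V$ with all entries of magnitude above $|V|_2/\tau$ replaced by zero. Then $|V-V^\flat|_1\le\tau|V|_2$.

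At time $t$, apply Lemma A.1(d) with $R(t)$ to both $V(t)$ and $V^\flat(t)$. Call the at most $8n$ excluded neurons *exceptional* at $t$. Put $t_*=\lceil20DL\rceil$. A neuron is *lost* at $t$ if it was exceptional at some time $k<t$ with $k\le t_*$. It is *typical* at $t$ if it is neither lost nor exceptional. The fraction of atypical neurons is always $O(nDL/m)\le\tau^3p^2$.

We prove the following by induction on $t$.

- **(H1)** $|V(t)|_2^2\le(1-\tau^2/2)^t|V(0)|_2^2$.
- **(H2)** $|V(t)|_\infty\le\tau^{3/4}$ and $|R(t)|_\infty\le\tau^{3/4}$.
- **(H3)** Every neuron that is not lost has $|b_r(t)-B|\le\tau^{3/4}$ and $|\chi_{rj}(t)|\le R_j(t)$ for all $j$.

Lemma B.1 gives the case $t=0$. Assume these statements up to time $t$. By (H1),
$$\sum_{k\le t}|V(k)|_2=\widetilde O(1),\qquad|R(t+1)|_2=\widetilde O(\tau^2). \tag{15}$$
A neuron that is not lost is active on at most $2D$ inputs, so its preactivations move by $O(\tau^{3/4})$ in the next step. Lemma A.2 therefore applies to the activations and slopes of each of these steps, with $\omega=O(\tau^{3/4})$. Atypical neurons change each average in that lemma by at most $\tau^3p^2$.

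*Step 1: individual residuals.* At each time up to $t$, typical neurons satisfy
$$\langle V,I_r\rangle=nQ(b_r)\bar V+\widetilde O(|V|_2/\tau+|V|_\infty),\qquad\langle V^\flat,I_r\rangle=nQ(b_r)\bar V+\widetilde O(|V|_2/\tau). \tag{16}$$
Consider the sum $\eta\sum_{j\ne i}\bar H_{ij}V_j$ in (4). We replace $K_{ij}$ by $1$, replace $V$ by $V^\flat$, remove the atypical neurons, and then include the term $j=i$. Each operation costs $O(\tau|V|_2)$, because $\bar H_{ij}=O(p^2)$ for $j\ne i$ and $\bar H_{ii}=O(p)$. The result is $\frac\eta m\sum_{r\text{ typical}}\vartheta_{ri}\langle V^\flat,I_r\rangle$. By (16),
$$V_i^+=(1-\eta\bar H_{ii})V_i-c_i\bar V+\widetilde O(\tau)|V|_2, \tag{17}$$
where $c_i\in[0.9,1.1]$ and $\eta\bar H_{ii}\in[\tau^2,3\tau^2]$.

Averaging over $i$ gives $|\bar V^+|\le0.1|\bar V|+\widetilde O(\tau)|V|_2$. With (15), this yields $\sum_{k\le t}|\bar V(k)|=\widetilde O(\tau)$. Now take the maximum over $i$ in (17) and sum over time:
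$$|V(t+1)|_\infty+\tau^2\sum_{k\le t}|V(k)|_\infty=\widetilde O(\tau). \tag{18}$$
This proves (H2) at time $t+1$.

*Step 2: movement.* By (16), the bias of a typical neuron changes in one step by
$$\eta p|\langle V,I_r\rangle|\le2|\bar V|+\widetilde O(\tau|V|_2+\tau^2|V|_\infty)=\widetilde O(\tau^2). \tag{19}$$
By Step 1 and (15), the middle expression sums over time to $\widetilde O(\tau)$. After time $t_*$, we instead use the bound $2\tau^2n|V|_2$, which holds for every neuron and sums to $O(nm^{-5})$. So every neuron that is not lost has $|b_r(t+1)-B|=\widetilde O(\tau)$.

For such a neuron, $|\chi_{rj}^+-\chi_{rj}|\le2\tau^2(|V_j|+2\mu D|V|_\infty)$. By (18), the second term contributes $\widetilde O(\tau^3)\le M_1\tau^2$ in total. This proves (H3) at time $t+1$.

*Step 3: flipped neurons.* Let $Z$ be the matrix whose $i$-th column has blocks $m^{-1/2}a_rI_{ri}(x_i,-1)$. Define $\bar Z$ in the same way from the slopes $\vartheta$ of step $t$. Then $H=Z^\top Z$ and $\bar H=\bar Z^\top Z$.

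Let $F_{ij}$ be the fraction of neurons with both $\vartheta_{ri}\ne I_{ri}$ and $\vartheta_{rj}\ne I_{rj}$. Entrywise comparison gives $\|\bar Z-Z\|^2\le2\|F\|$. If $\vartheta_{ri}\ne I_{ri}$, then $z_{ri}$ vanishes somewhere along the step. For a typical neuron, (19) then gives $|g_{ri}-b_r(t)|\le R_i+\widetilde O(\tau^2)$, where $R=R(t+1)$. So a typical neuron counted in $F_{ij}$ satisfies
$$|g_{ri}-B|\le3\tau^{3/4},\qquad|g_{ri}-g_{rj}|\le R_i+R_j+\widetilde O(\tau^2).$$
The density of $\nu_2$ on this parallelogram is $O(Lp^2)$. By Lemma A.1(a,b),
$$F_{ii}=\widetilde O(\tau^{3/4})p,\qquad F_{ij}=\widetilde O(\tau^{3/4})\,p^2(R_i+R_j+\tau^2)\quad(i\ne j).$$
These bounds absorb the sampling errors and the atypical neurons. By (15),
$$\|\bar Z-Z\|^2\le\widetilde O(\tau^{3/4})\big(p+np^2(|R|_2+\tau^2)\big)=\widetilde O(\tau^{3/4})p .$$

*Step 4: descent.* By Gershgorin's theorem, the Gram matrix of any $2D$ or fewer inputs has least eigenvalue at least $1-2\mu D$. Each neuron contributes a positive semidefinite term to $H$, so
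$$H\succeq\frac{1-2\mu D}m\sum_{r\text{ typical}}\operatorname{diag}(I_r)\succeq0.9p\,I .$$
Row sums give $\eta\|Z\|^2\le1.1$ and $\eta\|\bar Z\|^2\le1.1$. By Step 3, $\|(\bar Z-Z)V\|\le0.01\|ZV\|$. Therefore
$$\|V^+\|^2=\|V\|^2-2\eta\langle\bar ZV,ZV\rangle+\eta^2\|\bar Z^\top ZV\|^2\le\|V\|^2-0.88\,\eta\|ZV\|^2\le(1-\tau^2/2)\|V\|^2 .$$
This proves (H1) at time $t+1$ and closes the induction.

At time $T_2$ the loss is $\frac m2np^2|V(0)|_2^2\le m$, so (H1) gives the loss bound. Step 4 gives the eigenvalue bounds. Lemma A.2, applied as above, gives the activation counts. ∎

## Appendix C. Training without Warmup

*Proof of Theorem 3.4.* Put $\Gamma=n\eta\ge L^6$. Let $z^0(t)$ and $v^0(t)$ belong to the network that receives the same noise but no gradient updates. With probability $1-O(1/m)$, this network always lies in $\mathcal B(0,\widetilde O(\tau))$, and $|v^0(t)|_\infty=O(L/\sqrt m)$ for all $t$. The latter bound is Hoeffding's inequality for the signs $a_r$, which are independent of $z^0$.

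The independent centered variables $\frac{a_r}n\sum_i\sigma(g_{ri})$ have variance at least $\psi(0)^2$ and bounded third moment. By the Berry–Esseen theorem, $|\bar v(0)|\ge1/(L\sqrt m)$ with probability $1-O(1/L)$. On these events, $|v^0(t)|_\infty\le CL^2|\bar v(0)|$.

Let $d_{ri}=a_r(z_{ri}-z^0_{ri})$, and let $\vartheta$ be the slopes between $z$ and $z^0$. Then
$$v_i=v_i^0+\frac1m\sum_r\vartheta_{ri}d_{ri},\qquad d_{ri}^+=d_{ri}-\eta\sum_jK_{ij}v_jI_{rj}. \tag{20}$$
Put $u_t=(-\Gamma/4)^t\bar v(0)$ and $\delta_t=\Gamma|u_t|$. Let $t^*$ be the first time with $\delta_t>L^{-3}$. Since $2\Gamma|v(0)|_\infty\le\tau$ and $|u_0|\ge1/(L\sqrt m)$, we have $1\le t^*\le L/2$.

We claim that for $1\le t\le t^*$,
$$v_i(t)=(1+O(t/L^2))u_t,\qquad|d_{ri}(t)|\le L^{-3}\min\{1,\delta_t\}. \tag{21}$$
For $t=1$, this follows from $|d_{ri}(1)|\le2\Gamma|v(0)|_\infty$, (20), and (6) with $B=0$. If (21) holds at time $t$, Lemma A.1(c) gives $\sum_jK_{ij}I_{rj}=(1+O(L^{-2}))n/2$. Hence
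$$d_{ri}(t+1)=-(1+O((t+1)/L^2))\,\Gamma u_t/2. \tag{22}$$
If $t<t^*$, the new network lies in $\mathcal B(0,2L^{-3})$, so the slopes average to $1/2+O(L^{-3})$. Then (20) gives (21) at time $t+1$. Each step adds $O(L^{-2})$ to the relative error, which proves the claim.

Let $\delta=\delta_{t^*}$ and $\varsigma=-\operatorname{sign}u_{t^*}$. By (22), $\varsigma d_{ri}\in[\delta/3,\delta]$ at time $t^*+1$. For each $i$, at least $m/5$ neurons have $a_r=\varsigma$ and $z^0_{ri}\ge0$, and their slopes equal $1$. So $\varsigma v_i\ge\delta/20$ for all $i$.

At the same time, each neuron with $a_r=\varsigma$ is active on at least $n/3$ inputs. Since $K_{ij}\ge1/2$, one more step gives, for each such neuron,
$$z_{ri}-z^0_{ri}\le\delta-\Gamma\delta/120\le-L^2\qquad\text{for all }i .$$
As $|z^0_{ri}|\le4\sqrt L$ at all times, these neurons are inactive and never receive a gradient again. From then on $\varsigma f(x_i)\le0$ for every $i$, which gives the loss bound. ∎

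## Appendix D. Probability

**Lemma D.1 (Slepian–Kahane comparison; see [LT91, Theorem 3.11]).** *Let $g,g'$ be centered Gaussian vectors with equal variances and $\mathbb Eg_ig_j\le\mathbb Eg_i'g_j'$ for $i\ne j$. Let $F$ be smooth, with bounded first and second derivatives and $\partial_i\partial_jF\ge0$ for $i\ne j$. Then $\mathbb EF(g)\le\mathbb EF(g')$.*

*Proof of Lemma A.1.* The bound on $|g_{ri}|$ is a Gaussian tail bound. The sets in (a) and (b) form classes of bounded VC dimension. By the Vapnik–Chervonenkis inequality and a union bound over $i,j$, their empirical measures are within $O(\sqrt{L/m})$ of their probabilities, with probability $1-O(1/m)$.

On $[-4\sqrt L,4\sqrt L]^2$, the density of $(g_{ri},g_{rj})$ is $1+O(\mu L)$ times that of $\nu_2$. Both measures put mass $O(m^{-8})$ outside this square. This proves (a) and (b).

For (c) and (d), fix a neuron, a vector $\xi\in[0,1]^n$ and thresholds $\theta_j\in[-2,\sqrt L]$. Let $S=\sum_j\xi_j\mathbb I(g_{rj}\ge\theta_j)$. We claim that, with probability at least $1-m^{-10}$,
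$$|S-\mathbb ES|\le\Lambda+1,\qquad\Lambda=C\Big(L\sqrt\mu\sum_j\xi_jQ(\theta_j)+\sqrt{L\sum_j\xi_j^2Q(\theta_j)}+L\Big). \tag{23}$$

Define $S'$ in the same way from $g_j'=\sqrt\mu\,G_0+\sqrt{1-\mu}\,G_j$, where $G_0,\dots,G_n$ are independent standard Gaussians. Conditionally on a value $|G_0|\le6\sqrt L$, its indicators are independent, with means $(1+O(L\sqrt\mu))Q(\theta_j)$. Bernstein's inequality gives $\mathbb P[|S'-\mathbb ES|>\Lambda]\le m^{-12}$.

A smooth convex function of a sum of smooth nondecreasing functions of the separate coordinates has nonnegative mixed derivatives. So Lemma D.1, after smoothing and passing to the limit, gives
$$\mathbb P[|S-\mathbb ES|>\Lambda+1]\le\mathbb E\,\sigma(|S-\mathbb ES|-\Lambda)\le\mathbb E\,\sigma(|S'-\mathbb ES|-\Lambda)\le nm^{-12}.$$
This proves (23).

For (c), take $\xi=\mathbf 1$ and a common threshold in $m^{-1}\mathbb Z$. Apply a union bound over neurons and thresholds, and then use monotonicity and $nQ(b)\ge\tau^{-2}/4$.

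For (d), take $\theta=b\mathbf 1+R'$ with $|R'|_\infty\le2/L$, where $b$ and all entries of $\xi$ and $R'$ lie in $m^{-1}\mathbb Z$. There are at most $m^{3n}$ pairs $(\xi,R')$. For a fixed pair, a neuron violates (23) for some such $b$ with probability at most $m^{-8}$. The neurons are independent, so at least $n$ of them do so with probability at most $m^{-7n}$. With probability $1-m^{-4n}$, every pair therefore has fewer than $n$ violating neurons.

Given general $\xi$ and $R$, rescale so that $|\xi|_\infty=1$, and split $\xi$ into positive and negative parts. For each part, the sum in (d) lies between the sums with thresholds $b+R_j$ and $b-R_j$. Round outward to the grid, which changes the means and $\Lambda$ by $O(1)$. This uses four grid pairs, so at most $4n$ neurons are excluded. The stated bound follows from (23), together with $\sqrt\mu\le\tau$, $\sqrt{nQ(b)}\le2\tau nQ(b)$ and
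$$\sum_j|\xi_j|\,|Q(b\pm R_j)-Q(b)|\le C\sqrt L\,nQ(b)\,|\xi|_2|R|_2 .\qquad∎$$
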